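# Linear, Quartic, Exponential: Repeated Leakage Games for an Early-Exit Password Checker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise that is independent of the secret is usually considered a weak defense against timing attacks, because repeated measurements average it away. We study this question for the early-exit comparison of a guess with a uniformly random $n$-bit password. As in the leakage games of Alvim, Chatzikokolakis, Kawamoto and Palamidessi, the defender chooses only the order in which the bits are compared, and the attacker observes the verdict and the exact number of comparisons. We repeat the game with a fixed password, letting the defender see neither the password nor the outputs, and we count the guesses needed to succeed with probability $1/2$ against the best defense. This number is $\Theta(n)$ if the order is visible. It is $\Theta(n^4)$ if the order is hidden but chosen without seeing the current guess; the uniform shuffle, which is optimal for one run, achieves only $\Theta(n^2)$. It is $2^{\Theta(n)}$ if the hidden order may depend on the guess and on a persistent secret key. Our exponential defense takes exponential time to choose the order, and a polynomial-time variant forces $2^{\Omega(n^{1-\varepsilon})}$ guesses for any fixed $\varepsilon>0$. If $O(n/\varepsilon)$ dummy comparisons are also allowed, a simple keyed delay forces $\Omega(2^{(1-\varepsilon)n})$ guesses.

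## 1. Introduction

A program whose running time depends on a secret can be protected by removing the dependence or by covering it with noise. The second approach has a familiar weakness: the secret stays fixed while the attacker collects as many measurements as he likes.

**Example 1** (Random delays). A fresh random delay is removed by averaging over runs [2]. A delay computed from a keyed hash of the input prevents averaging over repetitions of one input [3, 4], but the attacker can still average over different inputs with a common prefix. The proposal [3] already noted the problem of averaging across inputs, and asked whether a cleverer delay could prevent it.

**Example 2** (Shuffled comparisons). A password checker that stops at the first wrong bit reveals the longest correct prefix of each guess. Alvim et al. [1] proposed comparing the bits in a hidden random order, which keeps the expected number of comparisons below 2. They proved that the uniform order is optimal for one run, a uniform password and Bayes vulnerability.

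The framework of [1] has six games. They differ in who moves first and in whether the defender's choice is visible. That paper orders their one-run values and leaves repeated observations as future work. For a password checker, repetition is the central issue, since a single run rarely reveals more than a few bits even without a defense.

In this paper we solve the repeated versions of all six games for the checker of Example 2. The password is uniform, the defender never sees it or the outputs, and only comparisons are timed. The table gives the number of guesses needed to succeed with probability $1/2$ against the best defender.

| | simultaneous | defender first | attacker first |
|---|---|---|---|
| **visible choice** | I: $\Theta(n)$ | II: $\Theta(n)$ | III: $\Theta(n)$ |
| **hidden choice** | IV: $\Theta(n^4)$ | V: $\Theta(n^4)$ | VI: $2^{\Theta(n)}$ |

Our contributions are the following.

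- We show that reordering alone, done in ignorance of the password, can make a timing attack exponentially expensive (Theorem 4). The order depends on the guess and on a secret key. Every bit is compared at most once, and the checker still stops at the first mismatch. Choosing the order takes exponential time, or polynomial time for a bound of $2^{\Omega(n^{1-\varepsilon})}$.

- We answer the question of Example 1 for early-exit comparison. With a keyed delay of $O(n/\varepsilon)$ steps, timing speeds up exhaustive search by a factor of only $O(2^{\varepsilon n})$ (Theorem 3).

- We give one attack that defeats every defender who does not see the current guess, even one who knows the password and the entire past. It uses $12n^2\Lambda^2$ guesses, where $\Lambda$ bounds the number of comparisons in a run. This is optimal up to a constant factor for $n\le\Lambda\le2^{n/100}$ (Theorems 1 and 2).

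- We show that one-run analysis misses these effects. The uniform shuffle withstands only $\Theta(n^2)$ guesses (Theorem 6). Moreover, a mixed and a behavioral strategy can induce the same channel in one run and be exponentially far apart under repetition (Corollary 1).

**Plan of the paper.** Section 2 defines the games, and Section 3 illustrates the main idea. Section 4 analyzes two kinds of noise. Section 5 solves the games, and Section 6 compares them. Section 7 treats the uniform shuffle. Sections 8 and 9 discuss related work and open questions. Three technical proofs are deferred to Appendix A.

## 2. Preliminaries

We write $\operatorname{dist}$ for Hamming distance and $\operatorname{lcp}$ for the length of the longest common prefix. For a string $a$, its restriction to a set $K$ of positions is $a_K$, and its prefix of length $j$ is $a_{\le j}$. For nonnegative, finitely supported functions, let

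$$H(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2,\qquad J(f)=\sum_{k\in\mathbb Z}\big(\sqrt{f(k+1)}-\sqrt{f(k)}\big)^2 .$$

### 2.1. The password checker

The password $x$ is uniform on $\{0,1\}^n$. An action of the attacker is a *guess* $a\in\{0,1\}^n$. An action of the defender is a *schedule* $d$, that is, a sequence of at most $\Lambda$ positions in which each of $1,\dots,n$ occurs.

The checker compares $a$ with $x$ at the positions of $d$ in turn. It rejects at the first mismatch and accepts if there is none. The attacker observes the verdict and the *time*, which is the number of comparisons made. The work of choosing $d$ is neither observed nor counted.

For $\Lambda=n$ the schedules are the permutations, and this is exactly the model of [1]. For $\Lambda>n$ the defender can also create a delay by repeating a comparison that has succeeded.

### 2.2. Repeated leakage games

The password is drawn once and the checker is run repeatedly. The defender chooses each schedule from the past guesses and from private randomness that is independent of $x$. Randomness kept between runs is called a *key*. The attacker is adaptive and computationally unbounded, and he knows the defender's strategy. The six games differ as follows.

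- In Games III and VI the defender also sees the current guess.
- In Games I–III the attacker sees the schedule, before guessing in Game II and afterwards otherwise.
- In Games IV–VI the attacker never sees the schedule. Games IV and V therefore coincide.

For a defender strategy $\sigma$, let $V_N(\sigma)$ be the largest probability with which an attacker gets one of $N$ guesses accepted. Equivalently, it is the largest posterior Bayes vulnerability that he can reach after $N-1$ runs.

**Definition 1** (Resistance). The *resistance* of $\sigma$ is the least $N$ with $V_N(\sigma)\ge1/2$. The resistance $\mathsf R_G$ of Game $G$ is the largest resistance of a defender strategy in that game.

Exhaustive search gives $\mathsf R_G\le2^{n-1}$.

## 3. An illustrative example

Suppose that a two-bit password $y$ is checked from left to right after a delay. The key assigns a number $\xi(u)$ to each nonempty prefix $u$, and the delay for a guess $b$ is $\xi(b_1)+\xi(b_1b_2)$. Consider two pairs of password and key.

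| password | $\xi(0)$ | $\xi(1)$ | $\xi(00)$ | $\xi(01)$ | $\xi(10)$ | $\xi(11)$ |
|---|---|---|---|---|---|---|
| $01$ | 1 | 2 | 2 | 0 | 1 | 0 |
| $10$ | 2 | 1 | 2 | 1 | 0 | 0 |

In both rows, the delay plus $\operatorname{lcp}(b,y)$ equals $4,3,3,2$ for $b=00,01,10,11$. A correct prefix looks the same as a wrong prefix with one more unit of noise. Averaging over completions does not separate the two cases, because all completions share that unit.

When $\Lambda=n$ there is a further difficulty. A delay must then consist of real comparisons of other password bits. An attacker who has learned those bits can plant a wrong one among them. By observing whether and when it is reached, he measures the delay separately from the signal. Section 5.3 shows how to prevent this without knowing any bit of the password.

## 4. Two kinds of noise

### 4.1. Fresh noise

The first lemma converts the insensitivity of single answers into a lower bound on the number of queries. For $m\ge2$, let $I_m$ be the set of integers in $[m/4,3m/4]$.

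**Lemma 1** (Insensitive answers). *Let $y$ be uniform on $\{0,1\}^m$. An attacker makes $N\le\frac12e^{m/16}$ adaptive queries $(c,b)$, with $c$ in a finite set and $b\in\{0,1\}^m$. Whenever $q=\operatorname{dist}(b,y)$ lies in $I_m$, the answer is drawn afresh from a distribution $P_{c,q}$ on a finite set. Suppose that $H(P_{c,q},P_{c,q+1})\le\kappa$ for all $c$ whenever $q,q+1\in I_m$. Then the probability that some query has $b=y$ is at most $16(N\kappa+1/m)$.*

Suppose that $m$ positions, $q\ge1$ of them wrong, are compared in uniformly random order. Let $g_q$ be the law of the number of matches before the first mismatch. The second lemma measures the effect of a smooth delay on this law.

**Lemma 2** (Smoothing). *Let $f:\mathbb Z\to[0,\infty)$ have finite support, and let $q,q+1\in I_m$. Then the convolutions of $f$ with $g_q$ and $g_{q+1}$ satisfy*
$$H(f*g_q,\;f*g_{q+1})\le 21504\,J(f)/m^2 .$$

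Both lemmas are proved in Appendix A.

### 4.2. Keyed noise

Fix $m\ge1$ and $0<\varepsilon<1$, and put $\theta=2^{-\varepsilon}$. A *noise tree* assigns to each nonempty binary string $u$ of length at most $m$ an independent value $\xi(u)$, with
$$\Pr[\xi(u)=j]=(1-\theta)\theta^j\qquad(j\ge0).$$
The *delay* of $b\in\{0,1\}^m$ is $k(b)=\sum_{j=1}^m\xi(b_{\le j})$.

For $y\in\{0,1\}^m$, let $\xi^y$ be obtained from $\xi$ by adding 1 at each nonempty prefix of $y$. Then
$$k(b)+\operatorname{lcp}(b,y)=\sum_{j=1}^m\xi^y(b_{\le j}).\tag{1}$$

**Lemma 3** (Noise trees). *Let $y$ be uniform on $\{0,1\}^m$ and independent of $\xi$.*

*(a) A list of $N$ strings computed from $\xi^y$ and from data independent of $(y,\xi)$ contains $y$ with probability at most $N2^{-(1-\varepsilon)m}$.*

*(b) With probability at least $1-2^{-m}$, every $b$ satisfies $k(b)\le6m/\varepsilon$.*

*Proof.* (a) Fix the independent data, and let $\mathcal L(t)$ be the list computed from a table $t$. For every $j\ge0$ we have $\Pr[\xi(u)+1=j]\le\theta^{-1}\Pr[\xi(u)=j]$. Hence $\Pr[\xi^y=t\mid y]\le\theta^{-m}\Pr[\xi=t]$. The probability in question is therefore at most
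$$\sum_t\sum_{y\in\mathcal L(t)}2^{-m}\theta^{-m}\Pr[\xi=t]\le N2^{-(1-\varepsilon)m}.$$

(b) We have $\mathbb E\,\theta^{-\xi(u)/2}=1+\sqrt\theta\le2$. Markov's inequality gives
$$\Pr[k(b)>6m/\varepsilon]\le2^m\theta^{3m/\varepsilon}=2^{-2m}.$$
Sum over the $2^m$ strings $b$. ∎

## 5. Solving the repeated games

### 5.1. Games I–III (visible choice)

**Proposition 1** (Visible choice). *For every $\Lambda\ge n$, each of Games I–III has resistance between $n/4$ and $n+1$.*

*Proof.* The schedule and the time identify a wrong bit of every rejected guess. The attacker corrects that bit and tries again, so $n+1$ guesses suffice.

For the lower bound, let the defender always use $1,\dots,n$. The posterior is then always uniform on the strings with a known prefix. Each run lengthens this prefix by at most 2 in expectation, and after an acceptance its length is $n$. Markov's inequality gives $V_N\le2N/n$. ∎

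### 5.2. Games IV and V (hidden choice, guess unseen)

In the following attack, each bit of the guess is chosen by its own copy of the bandit algorithm Exp3 [5]. All the copies receive the running time as their reward.

**Theorem 1** (A universal attack). *For every $N$ there is an attacker with the following property. For every password, and every defender who chooses each schedule without seeing the current guess, one of $N$ guesses is accepted with probability at least*
$$1-2n\Lambda\sqrt{(\ln2)/N}.$$
*This holds even if the defender knows the password and all past guesses and outputs. In particular, $\mathsf R_{\rm IV}\le12n^2\Lambda^2$.*

*Proof.* Let $d_t$ be the schedule in run $t$. For $a\ne x$, let $L_t(a)$ be the number of successful comparisons on guess $a$, and put $L_t(x)=\Lambda$. Define the loss $\ell_t(a)=1-L_t(a)/\Lambda\in[0,1]$. The attacker observes the loss of his actual guess $a_t$.

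Let $a^{(i)}$ be $a$ with bit $i$ set to $x_i$. Correcting a bit never decreases $L_t$, and correcting the first mismatch increases it by at least 1. Hence
$$\sum_{i=1}^n\big(\ell_t(a)-\ell_t(a^{(i)})\big)\ge\frac{\mathbf 1[a\ne x]}{\Lambda}.\tag{2}$$

Put $\eta=\sqrt{(\ln2)/N}$. Given the past, the attacker draws the bits of $a_t$ independently. Bit $i$ takes the value $z\in\{0,1\}$ with probability $p_{t,i}(z)$ proportional to $\exp(-\eta\sum_{s<t}\hat\ell_{s,i}(z))$, where
$$\hat\ell_{t,i}(z)=\ell_t(a_t)\,\mathbf 1[a_{t,i}=z]\,/\,p_{t,i}(z).$$

Fix $i$, and let $W_t$ be the sum of its two unnormalized weights. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\ln\frac{W_{t+1}}{W_t}\le-\eta\,\ell_t(a_t)+\frac{\eta^2}{2p_{t,i}(a_{t,i})}.$$
On the other hand,
$$\ln\frac{W_{N+1}}{W_1}\ge-\eta\sum_t\hat\ell_{t,i}(x_i)-\ln2 .$$

Condition on the past and on $d_t$. The defender has not seen $a_t$, so its bits are still independent with laws $p_{t,i}$. Thus $1/p_{t,i}(a_{t,i})$ has conditional mean 2, and $\hat\ell_{t,i}(x_i)$ has the same conditional mean as $\ell_t(a_t^{(i)})$. Combining the two inequalities gives
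$$\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(a_t^{(i)})\big)\le\frac{\ln2}{\eta}+\eta N=2\sqrt{N\ln2}.$$

Sum over $i$ and apply (2). The expected number of rejections is at most $2n\Lambda\sqrt{N\ln2}$. Dividing by $N$ bounds the probability that all $N$ guesses are rejected. ∎

To match this attack, the defender gives up half of the password and uses it as a source of smooth delays.

**Theorem 2** (A matching defense). *For $n\le\Lambda\le2^{n/100}$, there is a distribution on schedules whose independent use in every run has resistance $\Omega(n^2\Lambda^2)$ under hidden choice.*

*Proof.* We may assume that $n$ is large. Put $m=4\lfloor n/8\rfloor$, and fix disjoint sets $K,U$ of $m$ positions each. Give the attacker all password bits outside $U$, and write $y=x_U$ and $q=\operatorname{dist}(a_U,y)$.

For an integer $w\ge2$, let $D_w(k)=\frac2w\sin^2(\pi k/w)$ for $0\le k\le w$, and $D_w(k)=0$ otherwise. This is a probability distribution, and $J(D_w)\le2\pi^2/w^2$.

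*Case $\Lambda<2n$.* Draw $k$ from $D(k)=D_{m/4}(k-m/4)$, so that $m/4\le k\le m/2$. Compare the first $k$ positions of a uniformly random ordering of $K$. Then compare $U$ in uniformly random order, and then the remaining positions. This schedule is a permutation.

Tell the attacker, in addition, whether the run ended within the first $k$ comparisons. The part of the answer's law on which it did is independent of $q$. For $q\ge1$, the other part is $f*g_q$ shifted by one, where $f(k)=D(k)A(k)$ and $A(k)$ is the probability that $k$ random distinct positions of $K$ all match.

Let $c=\operatorname{dist}(a_K,x_K)$. For $m/4\le k\le m/2$ we have $A(k)\le(1-c/m)^k\le e^{-c/4}$. If $A(k)>0$, then $A(k+1)=A(k)(1-c/(m-k))$. Therefore
$$\big(\sqrt{A(k)}-\sqrt{A(k+1)}\big)^2\le e^{-c/4}(2c/m)^2\le35/m^2 .$$
It follows that
$$J(f)\le2J(D)+2\sum_kD(k)\big(\sqrt{A(k)}-\sqrt{A(k+1)}\big)^2=O(m^{-2}).$$
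By Lemma 2, the hypothesis of Lemma 1 holds with $\kappa=O(m^{-4})=O(n^{-2}\Lambda^{-2})$.

*Case $\Lambda\ge2n$.* Compare one fixed position of $K$, and repeat that comparison $k$ more times, with $k$ drawn from $D_{\Lambda-n}$. Then compare $U$ in uniformly random order, and then the rest. If the first position is wrong, the answer is independent of $q$. Otherwise Lemma 2 applies with $f=D_{\Lambda-n}$. Again $\kappa=O(n^{-2}\Lambda^{-2})$.

For large $n$, every $N\le n^2\Lambda^2$ satisfies $N\le\frac12e^{m/16}$. In both cases Lemma 1 gives $V_N=O\big(N/(n^2\Lambda^2)+1/n\big)$ for these $N$, which proves the theorem. ∎

### 5.3. Game VI (attacker-first with hidden choice)

When comparisons may be repeated, a noise tree can be used directly.

**Theorem 3** (Keyed delays). *Let $0<\varepsilon<1$, $1\le s<n$ and $\Lambda\ge n+6n/\varepsilon$. In Game VI the defender has a strategy with*
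$$V_N\le(N+1)\,2^{-(1-\varepsilon)(n-s)}\qquad\text{for all }N .$$
*Its expected time on any fixed guess is at most $2+6n2^{-s}/\varepsilon$.*

*Proof.* Put $m=n-s$, and let $b$ and $y$ be the last $m$ bits of the guess and of the password. The key is a noise tree. The schedule compares positions $1,\dots,s$, repeats position 1 another $\min\{k(b),\lfloor6m/\varepsilon\rfloor\}$ times, and then compares $s+1,\dots,n$. The repetitions are reached with probability $2^{-s}$, which gives the time bound.

Simulate the attacker using only $x_{\le s}$ and $\xi^y$. If $a_{\le s}\ne x_{\le s}$, return the true answer. Otherwise return a rejection at time $s+1+\sum_j\xi^y(b_{\le j})$.

On the event of Lemma 3(b), identity (1) shows that the simulation agrees with the real game until the password is guessed. A real success then puts $y$ among the suffixes of the $N$ simulated guesses. Lemma 3 gives $V_N\le2^{-m}+N2^{-(1-\varepsilon)m}$. ∎

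We now remove the repetitions. For this we need positions that are certain to match although they have not yet been compared.

Let $\mathcal C$ be a *code*, by which we mean a nonempty list of words in $\{0,1\}^B$. For $u\in\{0,1\}^B$, let $h(u)$ be the distance from $u$ to $\mathcal C$. Choose a nearest word $z(u)$ by a fixed rule, and let $S(u)$ be the set of the $h(u)$ positions where $u$ and $z(u)$ differ.

**Lemma 4** (Certifying uncompared bits). *If $u'$ agrees with $u$ outside $S(u)$ and $h(u')=h(u)$, then $u'=u$.*

*Proof.* Every position where $u'$ differs from $u$ lies in $S(u)$. The alphabet is binary, so $u'$ agrees with $z(u)$ at each such position. Hence
$$h(u')\le\operatorname{dist}(u',z(u))=h(u)-\operatorname{dist}(u,u').\qquad∎$$

The defender does not know the value of $h$ on the password. He therefore prepares a separate defense for each likely value.

**Definition 2** (The keyed order). Let $m\ge1$, and let $\mathcal W$ be a set of integers, each at least $12m$, with $B+|\mathcal W|m\le n$. Fix disjoint sets of positions: $K$ of size $B$, and $U_v$ of size $m$ for each $v\in\mathcal W$. The key consists of independent noise trees $\xi_v$, $v\in\mathcal W$, with $\varepsilon=1/2$ and delays $k_v$.

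On a guess $a$, put $v=h(a_K)$ and $S=S(a_K)$. If $v\notin\mathcal W$, compare $K$ and then all other positions. If $v\in\mathcal W$, compare the following segments in turn, each in increasing order:

1. the positions of $K\setminus S$;
2. the first $\min\{k_v(a_{U_v}),12m\}$ positions of $S$;
3. the positions of $U_v$;
4. the remaining positions of $S$;
5. all other positions.

Since $|S|=v\ge12m$, this defines a permutation.

**Proposition 2** (Security of the keyed order). *Let the code be independent of the password and the key. Even if the attacker knows the code, the keyed order satisfies*
$$V_N\le\Pr[h(x_K)\notin\mathcal W]+(N+1)2^{-m/2}.$$

*Proof.* Condition on the code and on $x_K$, and suppose that $w=h(x_K)$ lies in $\mathcal W$. Put $y=x_{U_w}$. Give a simulator the code, all password bits outside $U_w$, and all trees $\xi_v$ with $v\ne w$. These data are independent of $(y,\xi_w)$. Give it also the table $\xi_w^y$.

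A guess $a$, with $v=h(a_K)$, falls into one of three cases.

- *$v\ne w$.* Then $a_K\ne x_K$, so the run ends no later than the last comparison in $K$. Until then it compares only positions of $K$ and, if $v\in\mathcal W$, of $U_v$. The simulator knows these password bits and their order, and returns the true answer.

- *$v=w$ and $a_K\ne x_K$.* By Lemma 4 there is a mismatch in segment 1. The simulator again returns the true answer.

- *$a_K=x_K$.* Segments 1 and 2 contain no mismatch. Put $b=a_{U_w}$. If $b\ne y$ and $k_w(b)\le12m$, the true answer is a rejection at time
$$B-w+k_w(b)+\operatorname{lcp}(b,y)+1=B-w+1+\sum_{j=1}^m\xi_w^y(b_{\le j}).$$
The simulator always returns a rejection at the time given by the right-hand side.

By Lemma 3(b), with probability at least $1-2^{-m}$ all the delays $k_w(b)$ are at most $12m$. The simulation then agrees with the real game until a guess has both $a_K=x_K$ and $a_{U_w}=y$. A real success requires such a guess, and so it puts $y$ among the $U_w$-parts of the $N$ simulated guesses. By Lemma 3(a), this has probability at most $N2^{-m/2}$. ∎

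It remains to find a code for which $h(x_K)$ is of linear size but usually takes very few values. A single codeword gives about $\sqrt B$ likely values, which is too many. A random code of positive rate gives a constant number. For efficient decoding we use the following lemma instead, which is proved in Appendix A.

**Lemma 5** (Decodable codes with concentrated distance). *For every $\varepsilon>0$ there are constants $B_0$ and $C$ with the following property. For every $B=2^kB_0$ with $k\ge0$, and every integer $r\ge1$, there are a random code in $\{0,1\}^B$ and integers $R\ge B/4$ and $1\le\tau\le CrB^\varepsilon$ such that*
$$\Pr[R-\tau<h(u)\le R]\ge1-2^{1-r}\qquad\text{for every }u .$$
*The code has a description of size $rB^{O_\varepsilon(1)}$, from which a nearest word can be found in time polynomial in that size.*

**Theorem 4** (Exponential security by reordering alone). *Consider Game VI with $\Lambda=n$, and let $r\ge1$ be an integer.*

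*(a) With $m=\lfloor n/(200r)\rfloor$, the defender has a strategy such that*
$$V_N\le3\cdot2^{-r}+(N+1)2^{-m/2}\qquad\text{for all }N.\tag{3}$$

*(b) For every $0<\varepsilon<1$ there is $c>0$ such that (3) is achieved with $m=\lfloor cn^{1-\varepsilon}/r\rfloor$ by a polynomial-time strategy. It computes each order in time $n^{O_\varepsilon(1)}$ from the guess, a public string of polynomial length, and at most $n$ entries of the key.*

*Proof.* The bound is trivial for $m=0$, so assume $m\ge1$.

(a) Put $B=\lfloor n/2\rfloor$, $R=\lfloor B/4\rfloor$ and $\mathcal W=\{R-r+1,\dots,R\}$. Since $r\le n/200$, every element of $\mathcal W$ is at least $n/8-n/200\ge12m$. Also $B+rm\le n$.

Let $\mu(v)$ be the fraction of $\{0,1\}^B$ that lies in a ball of radius $v$. For $1\le i\le R$ we have $\binom B{i-1}\le\frac13\binom Bi$. Hence $\mu(R-r)\le3^{-r}\mu(R)$.

Let the code consist of $M=\lceil r/\mu(R)\rceil$ independent uniform words, with ties broken in favor of the earliest word. Then
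$$\Pr[h(x_K)>R]=(1-\mu(R))^M\le e^{-r},$$
$$\Pr[h(x_K)\le R-r]\le M\mu(R-r)\le(r+1)3^{-r}.$$
The sum of these bounds is at most $3\cdot2^{-r}$. Apply Proposition 2.

(b) Take $B_0$ and $C$ from Lemma 5, and put $c=\min\{1/(400C),\,1/(4B_0)\}$. Since $m\ge1$, we have $r\le n$ and $n\ge4B_0$. Choose $B=2^kB_0$ in $(n/4,n/2]$, and use the code of Lemma 5 with $\mathcal W=\{R-\tau+1,\dots,R\}$.

We have $\tau m\le n/400$. Hence $B+\tau m\le n$, and every element of $\mathcal W$ is at least $n/16-n/400\ge12m$. Apply Proposition 2. Computing an order requires one decoding and $m$ entries of one tree. ∎

Taking $r=4$ gives resistance $2^{\Omega(n)}$ in (a) and $2^{\Omega(n^{1-\varepsilon})}$ in (b). Taking $r=\lceil\sqrt n\rceil$ in (a) gives $V_N\le(N+1)2^{-\Omega(\sqrt n)}$, which is negligible for polynomially many guesses. The key is exponentially long, but its entries can be sampled and stored when they are first needed.

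## 6. Comparing the repeated games

**Theorem 5** (The hierarchy under repetition). *For $n\le\Lambda\le2^{n/100}$,*
$$\mathsf R_{\rm I},\ \mathsf R_{\rm II},\ \mathsf R_{\rm III}=\Theta(n),\qquad \mathsf R_{\rm IV}=\mathsf R_{\rm V}=\Theta(n^2\Lambda^2),\qquad \mathsf R_{\rm VI}=2^{\Theta(n)}.$$

*Proof.* The first claim is Proposition 1, and the second follows from Theorems 1 and 2. The third follows from Theorem 4(a) with $r=4$ and from exhaustive search, since permutations are allowed for every $\Lambda\ge n$. ∎

For one run and $\Lambda=n$, the uniform order is a best response to every guess [1, Section 7.2]. Games IV and VI then have the same value. Seeing the guess is thus worthless in one run, although under repetition it raises the resistance from quartic to exponential.

Repetition also separates the two kinds of randomization considered in [1]. A *mixed* strategy draws a function from guesses to schedules and keeps it. A *behavioral* strategy draws a fresh schedule in each run, from a distribution that may depend on the guess.

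In one run the two kinds are equivalent. A mixed strategy can be replaced by its marginals, and a behavioral one by drawing a schedule independently for each possible guess. (The strict one-run gap reported in [1, Section 5] does not take this product construction into account.)

**Corollary 1** (Mixed versus behavioral strategies). *In Game VI with $\Lambda=n$, there are a mixed and a behavioral strategy that induce the same one-run channel for every guess, such that the first has resistance $2^{\Omega(n)}$ and the second has resistance at most $12n^4$.*

*Proof.* Take the strategy of Theorem 4(a) with $r=4$, regarding both the code and the trees as its initial random choice. The law of the code is invariant under translation, so the law of $S(a_K)$ does not depend on $a$. The law of each $k_v(a_{U_v})$ does not depend on $a$ either. The order therefore has the same distribution $\delta$ for every guess.

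Drawing from $\delta$ afresh in each run gives the same one-run channels. This behavioral strategy ignores the guess, so Theorem 1 applies to it. ∎

## 7. Case study: the uniform shuffle

We finally locate the defense proposed in [1] within the hierarchy.

**Theorem 6** (Uniform shuffle). *Under hidden choice, a fresh uniform permutation in every run has resistance $\Theta(n^2)$.*

*Proof.* For the lower bound, apply Lemma 2 with $m=n$ and $f$ a point mass, for which $J(f)=2$. For large $n$ and $N\le n^2$, Lemma 1 gives $V_N=O(N/n^2+1/n)$.

For the upper bound, let $n\ge2$. Suppose the attacker holds a string $g$ with at most $D$ wrong bits, where $D\in[1,n]$ is real. Put $\eta=D/(2n)$ and $k=\lceil n/(5D)\rceil$. He forms a guess $a$ by flipping each bit of $g$ independently with probability $\eta$. Let $F_i$ indicate a flip of bit $i$, and let $Z$ indicate that the first $k$ comparisons succeed.

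Position $i$ is among the first $k$ with probability $k/n$. A union bound over the other $k-1$ positions gives
$$\mathbb E[Z\mid a_i=x_i]-\mathbb E[Z\mid a_i\ne x_i]\ge\frac kn\Big(1-(k-1)\Big(\frac D{n-1}+\eta\Big)\Big)\ge\frac1{10D}.$$

Consequently $Y_i=Z(F_i-\eta)$ has positive mean if $g_i$ is wrong and negative mean otherwise. The absolute value of this mean is at least $\eta(1-\eta)/(10D)\ge1/(40n)$. Also, $Y_i$ lies in an interval of length 1 and has variance at most $\eta$.

The attacker makes $T=\lceil2000\,nD\ln(200n^2/D^2)\rceil$ such guesses. He then flips $g_i$ whenever the sum of the samples of $Y_i$ is positive. By Bernstein's inequality, each bit is wrong afterwards with probability at most
$$\exp\!\big(-T/(2000nD)\big)\le D^2/(200n^2).$$
By Markov's inequality, more than $D/2$ bits are wrong with probability at most $D/(100n)$.

Run this phase for $D=n,n/2,n/4,\dots$ as long as $D\ge1$, and then guess $g$. The total failure probability is at most $1/50$. The number of guesses is $O\big(n^2\sum_{j\ge0}(j+1)2^{-j}\big)=O(n^2)$. ∎

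## 8. Related work

The checker, the six games and the distinction between hidden and visible choice are due to Alvim et al. [1]. Adaptive attackers facing a fixed system were studied by Köpf and Basin [7] and by Boreale and Pampaloni [8]. In those models there is no defender who optimizes a strategy across runs.

Against a fixed order, the attacker's problem is the LeadingOnes problem of black-box optimization. It takes $n/2\pm o(n)$ queries when the order is known [12]. Afshani et al. [13] showed that the randomized complexity is $\Theta(n\log\log n)$ when the order is fixed but hidden. These are the closest earlier query bounds that we know. Our results concern orders that change from run to run or from guess to guess.

Bucketing combined with blinding [9] and predictive mitigation [10] bound the leakage of many runs, but they pad according to the elapsed time, which depends on the secret. Ratliff and Vadhan [11] use random delays to make running times differentially private. Delays keyed by the input were proposed in [3, 4]. We know of no earlier proof that a password-independent delay or reordering gives superpolynomial security for this checker.

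Several of our tools are borrowed.

- Theorem 1 uses Exp3 [5], and it adds up individual regrets as is done for the price of total anarchy [6].
- Lemma 1 combines the arguments of Assouad and Fano, in the style of lower bounds for bandit optimization [14]. The squared sine is the classical minimizer of Fisher information on an interval.
- Lemma 3 applies geometric noise [15] on a tree, as in private continual counting [16, 17]. Its likelihood-ratio argument is the one that relates differential privacy to min-entropy leakage [18].
- For a single codeword, Lemma 4 is the principle behind Berger's codes [19].
- The recursion in Lemma 5 is that of directed polymers on hierarchical lattices [20].

## 9. Conclusion and future work

For early-exit comparison of a uniform binary password, an adaptive attack defeats every schedule that ignores the current guess, and we have determined its cost up to a constant factor. A schedule keyed by the guess can withstand exponentially many guesses, even when it only permutes the comparisons. The results are asymptotic, their constants are not optimized, and they assume that choosing the schedule leaks nothing. They are not a recommendation to replace constant-time comparison.

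Three questions remain open. First, bound (3) trades the exponent $n/r$ against the error term $2^{-r}$, and we do not know whether permutations can achieve $V_N\le N2^{-\Omega(n)}$. Second, Corollary 1 concerns one behavioral strategy, and we do not know whether every keyless strategy in Game VI has polynomial resistance. Third, Lemma 4 relies on the alphabet being binary, so reordering comparisons of larger symbols requires another idea.

## Appendix A. Proofs of technical results

### A.1. Proof of Lemma 1

We may fix the attacker's coins and assume $\kappa\le2$. Modify the experiment by replacing $q$, in every answer, with the nearest element of $I_m$. Let $E$ be the event that some query has $\operatorname{dist}(b,y)\notin I_m$. The two experiments agree until $E$ occurs, and a query with $b=y$ implies $E$. It therefore suffices to bound $p=\Pr[E]$ in the modified experiment.

Let $Z$ be the transcript and $Q_y$ its law given $y$. Suppose that $y$ and $y'$ differ in one bit. After any common history, the laws $P,P'$ of the next answer satisfy $\sum\sqrt{PP'}\ge1-\kappa/2$. By induction, $\sum\sqrt{Q_yQ_{y'}}\ge(1-\kappa/2)^N$, and so $H(Q_y,Q_{y'})\le N\kappa$.

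Relative entropy is at most the $\chi^2$ divergence. Hence the mutual information, in nats, between a fair choice of one of two laws $Q,Q'$ and a sample from the chosen law is at most
$$\frac12\sum\frac{(Q-Q')^2}{Q+Q'}\le H(Q,Q').$$
Write $y_{-i}$ for $y$ without bit $i$. Since the bits of $y$ are independent,
$$I(y;Z)=\sum_iI(y_i;Z\mid y_{<i})\le\sum_iI(y_i;Z\mid y_{-i})\le mN\kappa .$$

If $y$ and $Z$ were independent, Hoeffding's inequality would give $E$ probability at most $2Ne^{-m/8}\le e^{-m/16}$. Data processing for relative entropy, applied to the indicator of $E$, now gives $pm/16-\ln2\le I(y;Z)$. Hence $p\le16(N\kappa+1/m)$. ∎

### A.2. Proof of Lemma 2

Let $T_q(j)=\sum_{i\ge j}g_q(i)$. It equals $\binom{m-q}j/\binom mj$ for $0\le j\le m-q$, and it vanishes for larger $j$. Write $T=T_q$. For $j\ge0$,
$$T(j)\le(3/4)^j,\qquad g_q(j)\ge T(j)/4,$$
$$\Delta(j):=T_q(j)-T_{q+1}(j)=\frac{j\,T(j)}{m-q}\le\frac{4j\,T(j)}m .$$

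Put $P=f*g_q$ and $P'=f*g_{q+1}$. Since $\Delta(0)=0$, summation by parts gives
$$P(t)-P'(t)=\sum_{j\ge1}\Delta(j)\big(f(t-j)-f(t-j+1)\big).$$
For $j\ge1$, both $g_q(j)$ and $g_q(j-1)$ are at least $T(j)/4$. Therefore
$$P(t)\ge\frac18\sum_{j\ge1}T(j)\big(f(t-j)+f(t-j+1)\big).$$

Apply $|u-v|\le|\sqrt u-\sqrt v|\sqrt{2(u+v)}$ and the Cauchy–Schwarz inequality to obtain
$$\big(P(t)-P'(t)\big)^2\le16P(t)\cdot\frac{16}{m^2}\sum_{j\ge1}j^2T(j)\big(\sqrt{f(t-j)}-\sqrt{f(t-j+1)}\big)^2 .$$

In particular, $P'(t)=0$ whenever $P(t)=0$. For all other $t$ we have $(\sqrt{P(t)}-\sqrt{P'(t)})^2\le(P(t)-P'(t))^2/P(t)$. Summing over $t$ and using $\sum_jj^2(3/4)^j=84$ gives $H(P,P')\le256\cdot84\,J(f)/m^2$. ∎

### A.3. Proof of Lemma 5

Put
$$\gamma=\min\{\varepsilon/4,\,1/8\},\qquad A=1+2/\gamma,\qquad \Gamma=\gamma^{-1}\ln(4A^2).$$
Let $B_0\ge36\Gamma^2$ be an even integer, and let $\beta_k=(1-2\gamma)^k/\sqrt{B_0}$.

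We construct random codes $\mathcal C_k$ of length $2^kB_0$ whose laws are invariant under translation. The law of the distance $h_k$ from a word to $\mathcal C_k$ is then the same for all words. We maintain integers $R_k$ such that
$$\Pr[h_k\le R_k]\ge\tfrac12,\qquad\mathbb E\,e^{\beta_k(R_k-h_k)}\le A.\tag{4}$$

*Base.* Let $\mathcal C_0$ be one uniform word, and put $R_0=B_0/2$. The first condition holds by symmetry. The expectation equals $\cosh(\beta_0/2)^{B_0}\le e^{1/8}\le A$.

*Step.* Write $\beta=\beta_k$. Form the product of two independent copies of $\mathcal C_k$, consisting of all concatenations of a word of the first with a word of the second. The distance to this product is a sum of two independent copies of $h_k$. Let $P(j)$ be the probability that this sum is at most $2R_k-j$. By (4),
$$P(0)\ge1/4,\qquad P(j)\le A^2e^{-\beta j}.$$

Choose an integer $j^*\ge0$ that maximizes $P(j)e^{(1-\gamma)\beta j}$, and put $p=P(j^*)$. Then
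$$\tfrac14\le p\,e^{(1-\gamma)\beta j^*}\le A^2e^{-\gamma\beta j^*},$$
so $\beta j^*\le\Gamma$ and $p\ge e^{-\Gamma}/4$.

Let $\mathcal C_{k+1}$ be the union of $\lceil1/p\rceil$ independent such products, and put $R_{k+1}=2R_k-j^*$. Then $\Pr[h_{k+1}\le R_{k+1}]\ge1-1/e\ge1/2$. By the maximality of $j^*$, every integer $j\ge0$ satisfies
$$\Pr[h_{k+1}\le R_{k+1}-j]\le\lceil1/p\rceil P(j^*+j)\le2e^{-(1-\gamma)\beta j}.$$
Integrating this tail bound gives
$$\mathbb E\,e^{\beta_{k+1}(R_{k+1}-h_{k+1})}\le1+\int_0^\infty2\beta_{k+1}e^{-\gamma\beta t}\,dt\le A .$$
This proves (4) for $k+1$.

*Parameters.* Let $B=2^kB_0$. Since $1-2\gamma\ge3/4$,
$$\frac{R_k}{2^k}\ge\frac{B_0}2-\sum_{i\ge0}\frac{\Gamma}{2^{i+1}\beta_i}\ge\frac{B_0}2-\frac32\Gamma\sqrt{B_0}\ge\frac{B_0}4 .$$
Since $1-2\gamma\ge2^{-4\gamma}$, we also have $1/\beta_k\le\sqrt{B_0}\,B^\varepsilon$.

The final code is the union of $r$ independent copies of $\mathcal C_k$. Put $R=R_k$ and $\tau=\lceil(2r+\ln A)/\beta_k\rceil$, so that $\tau=O_\varepsilon(rB^\varepsilon)$. By (4),
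$$\Pr[h>R]\le2^{-r},\qquad\Pr[h\le R-\tau]\le rAe^{-\beta_k\tau}\le re^{-2r}\le2^{-r}.$$

*Decoding.* Each level uses at most $2\lceil4e^\Gamma\rceil$ codes of the previous level, a number that depends only on $\varepsilon$. There are at most $\log_2B$ levels, so the recursive description has size $rB^{O_\varepsilon(1)}$. A nearest word in a product is found by decoding the two halves separately. A nearest word in a union is the best of the nearest words of its members. One pass over the description therefore suffices. ∎
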